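\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Optimal Statistical Rates for\\ Decentralised Non-Parametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Richards and Rebeschini that Distributed Gradient Descent attains optimal rates in non-parametric least-squares regression, with a linear speed-up on any network once agents have enough data. We write the error recursion in two ways, one giving a contraction and the other an explicit sum over powers of the gossip matrix. A moment computation and a trace estimate then complete the proof. It uses no concentration inequality, no sum over paths in the graph, no mixing-time cut-off and no prior result on single-machine learning. The conclusion is stronger than the original: the bound has no logarithmic factors, the technical lower bound on the number of agents disappears, and the response needs only a bounded conditional second moment. As a separate by-product, we combine the same identities with the matrix Bernstein inequality to cover the whole attainable range of source and capacity exponents.
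\end{abstract}

\section{Introduction}

Gradient descent on the square loss, stopped at the right time, is a statistically optimal method for non-parametric regression \cite{YRC,LR}. When the sample is spread over several machines, one would like to keep this accuracy while sharing out the computation. A central server can achieve this by averaging local estimators \cite{ZDW,LC}. Without a server, each machine, or agent, can only exchange messages with its neighbours in a graph. The basic method is then Distributed Gradient Descent \cite{NO}, which alternates local gradient steps with local averaging.

For arbitrary local objectives, iteration bounds for such methods grow as the spectral gap of the averaging matrix shrinks \cite{DAW}. Richards and Rebeschini \cite{RR} showed that this cost can vanish when all agents sample from one distribution. With enough data per agent, every agent reaches the optimal rate for the pooled sample in as many iterations as a single machine would need.

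The proof in \cite{RR} compares the distributed iterates with gradient descent on the pooled sample, which is controlled through results in \cite{LR,LC}. The difference is expanded over all paths in the graph, each carrying a product of non-commuting empirical operators. One part of this expansion is split at the mixing time. The other is telescoped and bounded with exponential inequalities, union bounds and estimates of double series. The authors in \cite{RRR} refine this scheme to treat random features and obtain high-probability bounds. The work \cite{YSZ} treats robust losses, again by comparison with the pooled iterates and with a mixing-time cut-off. We know of no earlier proof of the theorem that avoids this scheme.

\subsection{Contributions}

We prove the main theorem of \cite{RR}, and the general bound behind it, directly from the assumptions. Three choices make the argument short.

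Firstly, we treat the deviation of each local covariance operator from its mean as a forcing term. The remaining dynamics are deterministic and the same at every agent, so the graph enters only through powers of the gossip matrix $P$. The inequality $\sum_w (P^j)_{vw}^2\le 1/n+\sigma_2^{2j}$ then produces the sample variance and the network error together, and the pooled iterates are never needed.

Secondly, the forcing term is a product of two dependent factors. We bound its second moment by counting the non-zero terms in a product of four sample means. This replaces all the tail bounds.

Thirdly, we apply the capacity assumption to each summand at its own time scale. All the stochastic terms then carry the same scalar weights, and these are summed by one integral. This removes the auxiliary regularisation parameters and the logarithms.

Several ingredients are inherited. The population iterates and the bias bound are standard \cite{YRC,LR}. The error recursion, the contractivity of local steps and the use of independence across agents are in \cite{RR}. On a single machine, unrolling an error with either the empirical or the population operator is classical \cite{YRC,TY}, as is the distinction between additive and multiplicative noise \cite{DFB}. Trace estimates for products of population contractions appear in online learning \cite{YP,GS}. What we add is the observation that, arranged as above, these elementary facts suffice.

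Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:general} state the results, and Section~\ref{sec:future} lists open questions. Appendix~\ref{app:remarks} contains remarks. The complete proof of Theorems~\ref{thm:main} and~\ref{thm:general} is in Appendices~\ref{app:scheme} and~\ref{app:proofs}. Appendix~\ref{app:ext} gives an extension on which that proof does not depend.

\section{Setup}\label{sec:setup}

We use the model of \cite{RR}, with a weaker assumption on the response.

\subsection{Learning problem: least squares over a network}

Let $H$ be a separable real Hilbert space. Let $(x,y)\in H\times\mathbb{R}$ have law $\rho$, with input marginal $\rho_X$, and suppose that $\|x\|\le\kappa$ almost surely for some $\kappa\ge1$. The risk of $\omega\in H$ is
\[
\Ex(\omega)=\int(\langle\omega,x\rangle-y)^2\,d\rho(x,y).
\]
The agents are the $n$ vertices of a connected graph with vertex set $V$. Agent $v$ holds $m$ samples $z_{i,v}=(x_{i,v},y_{i,v})$, and all $nm$ samples are independent with law $\rho$.

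\paragraph{Notation}
We write $x\otimes x$ for the operator $\langle x,\cdot\,\rangle x$. The population and local covariance operators are
\[
\T=\E[x\otimes x],\qquad \T_v=\frac1m\sum_{i=1}^m x_{i,v}\otimes x_{i,v}.
\]
They are positive and have trace at most $\kappa^2$. For a random vector $\xi\in H$ we set $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$. The Hilbert--Schmidt norm is $\|\cdot\|_{HS}$. Maximum and minimum are written $\vee$ and $\wedge$.

\subsection{Assumptions}

Define $\mathcal S:H\to L^2(\rho_X)$ by $\mathcal S\omega=\langle\omega,\cdot\,\rangle$, so that $\T=\mathcal S^*\mathcal S$, and let $\mathcal L=\mathcal S\mathcal S^*$. Let $f_H$ be the projection of the regression function $\E[y\,|\,x]$ onto the closure of the range of $\mathcal S$.

\begin{assumption}\label{as:moment}
There is $M_2<\infty$ such that $\E[y^2\,|\,x]\le M_2$ almost surely.
\end{assumption}

\begin{assumption}\label{as:source}
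For some $r,R>0$ we have $f_H=\mathcal L^r\phi$ with $\|\phi\|_{L^2(\rho_X)}\le R$.
\end{assumption}

\begin{assumption}\label{as:capacity}
For some $\gamma\in(0,1]$ and $c_\gamma>0$ we have $\Tr(\mathcal L(\mathcal L+\lambda I)^{-1})\le c_\gamma\lambda^{-\gamma}$ whenever $\lambda>0$.
\end{assumption}

The last two are the source and capacity conditions of \cite{RR}. That work also assumes $\E[y^{2\ell}\,|\,x]\le\nu\,\ell!\,M^\ell$ for every $\ell$. Assumption~\ref{as:moment} is the case $\ell=1$, with $M_2=\nu M$.

\subsection{Algorithm: gradient steps with gossip}

Let $P$ be a symmetric $n\times n$ matrix with non-negative entries and unit row sums, whose off-diagonal entries vanish outside the edges of the graph. Given step sizes $\eta_k>0$, Distributed Gradient Descent starts from $\omega_{1,v}=0$ and sets
\begin{equation}\label{eq:alg}
\omega_{k+1,v}=\sum_{w\in V}P_{vw}\Big(\omega_{k,w}+\frac{\eta_k}{m}\sum_{i=1}^m\big(y_{i,w}-\langle\omega_{k,w},x_{i,w}\rangle\big)x_{i,w}\Big).
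\end{equation}

\paragraph{Network dependence}
Let $\sigma_2$ be the norm of $P$ on the orthogonal complement of the constant vectors, that is, its second largest eigenvalue in absolute value. As in \cite{RR}, we assume $\sigma_2<1$. The spectral decomposition of $P$ gives
\begin{equation}\label{eq:mix}
\sum_{w\in V}(P^j)_{vw}^2=(P^{2j})_{vv}\le\frac1n+\sigma_2^{2j},\qquad j\ge1.
\end{equation}

\section{Main result: optimal rates without logarithmic factors}\label{sec:main}

Throughout, $t_0=(nm)^{1/(2r+\gamma)}$. This is the order of the stopping time of gradient descent on the pooled sample \cite{LR}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:moment}--\ref{as:capacity} hold with $r\ge1/2$ and $2r+\gamma>2$. Choose an integer $t$ and a constant step size $\eta_k\equiv\eta$ with
\begin{equation}\label{eq:tuning}
t\ \ge\ t_0\times
\begin{cases}
\Big(\dfrac{t_0^{2r}}{m(1-\sigma_2)^\gamma}\Big)^{1/\gamma}\vee1&\text{if }m\ge n^{2r/\gamma},\\[3mm]
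\dfrac{t_0^{r}}{\sqrt m\,(1-\sigma_2)}&\text{otherwise,}
\end{cases}
\qquad\quad \eta=\frac{t_0}{\kappa^2t}.
\end{equation}
If $m\ge n^{\frac{2r+2+\gamma}{2r+\gamma-2}}$, then every agent $v\in V$ satisfies
\[
\E[\Ex(\omega_{t+1,v})]-\inf_{\omega\in H}\Ex(\omega)\le C\,(nm)^{-2r/(2r+\gamma)},
\]
where $C$ depends only on $\kappa,M_2,r,R,\gamma,c_\gamma$.
\end{theorem}

This contains \cite[Theorem~1]{RR}, with the same stopping time, step size and sample size requirement. The original statement also assumes $n\ge2(1+r)\log\frac{n}{1-\sigma_2}$ and moments of all orders, and its constant contains powers of $\log(nm)$ and $\log\frac1{1-\sigma_2}$.

\subsection{Consequence for runtime}

The factor multiplying $t_0$ in \eqref{eq:tuning} equals one when $m\ge n^{2r/\gamma}(1-\sigma_2)^{-(2r+\gamma)}$. In that case $\lceil t_0\rceil$ iterations suffice. Each costs an agent $m$ gradient evaluations, against $nm$ on a single machine. If a round of communication and averaging takes time $O(m)$, the runtime falls by a factor of order $n$. This is the linear speed-up found in \cite{RR}.

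\section{General result: an error bound for arbitrary step sizes}\label{sec:general}

We obtain Theorem~\ref{thm:main} by substituting \eqref{eq:tuning} into the following bound. Its constants are
\[
B=\sqrt{M_2}+R\kappa^{2r},\qquad c=(2\sqrt{c_\gamma})\vee\kappa^2,\qquad q=2Bc/\gamma.
\]

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{as:moment}--\ref{as:capacity} hold with $r\ge1/2$. Let $t\ge1$, let $0<\eta_k\le\eta\le\kappa^{-2}$ for all $k\le t$, and put $\tau=\eta_1+\dots+\eta_t$. For every $v\in V$ and $\beta\in[\gamma,2]$,
\[
\Big(\E[\Ex(\omega_{t+1,v})]-\inf_{H}\Ex\Big)^{1/2}
\le\underbrace{R\Big(\frac r\tau\Big)^r}_{\text{Bias}}
+q\bigg[\underbrace{\frac{\tau^{\gamma/2}}{\sqrt{nm}}}_{\text{Variance}}
+\underbrace{\frac1{\sqrt m}\Big(\frac{\eta\sigma_2}{1-\sigma_2}\Big)^{\beta/2}}_{\text{Network}}
+\underbrace{\frac{4\kappa^2\tau^{1+\gamma/2}}{m}}_{\text{Residual}}\bigg].
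\]
\end{theorem}

Each requirement in Theorem~\ref{thm:main} can be read from this bound. The bias and variance balance when $\tau$ is of order $t_0$. With $\tau$ fixed, the network term determines the step size. The residual is the variance term times $4\kappa^2\tau\sqrt{n/m}$, so it is of no larger order when $m\ge nt_0^2$. This last inequality is exactly the sample size requirement of Theorem~\ref{thm:main}.

\section{Future directions}\label{sec:future}

\paragraph{Non-attainable case}
We use $r\ge1/2$ to keep the population iterates bounded in $H$. For $r<1/2$ the noise level $B$ would grow with $\tau$, and a finer variance bound seems necessary.

\paragraph{Few samples per agent}
Appendix~\ref{app:ext} lowers the requirement $m\ge nt_0^2$ to $m\ge t_0$, up to logarithms. We do not know the optimal number of iterations below that threshold.

\begin{thebibliography}{99}\small

\bibitem{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.

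\bibitem{DFB} A.~Dieuleveut, N.~Flammarion and F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{DAW} J.~Duchi, A.~Agarwal and M.~Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. \emph{IEEE Transactions on Automatic Control}, 57, 2012.

\bibitem{GS} Z.-C.~Guo and L.~Shi. Fast and strong convergence of online learning algorithms. arXiv:1710.03600, 2017.

\bibitem{LC} J.~Lin and V.~Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. arXiv:1801.07226, 2018.

\bibitem{LR} J.~Lin and L.~Rosasco. Optimal rates for multi-pass stochastic gradient methods. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control}, 54, 2009.

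\bibitem{RR} D.~Richards and P.~Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.03135.

\bibitem{RRR} D.~Richards, P.~Rebeschini and L.~Rosasco. Decentralised learning with random features and distributed gradient descent. \emph{International Conference on Machine Learning}, 2020. arXiv:2007.00360.

\bibitem{RCR} A.~Rudi, R.~Camoriano and L.~Rosasco. Less is more: Nystr\"om computational regularization. \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{TY} P.~Tarr\`es and Y.~Yao. Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. \emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem{Tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

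\bibitem{YRC} Y.~Yao, L.~Rosasco and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constructive Approximation}, 26, 2007.

\bibitem{YP} Y.~Ying and M.~Pontil. Online gradient descent learning algorithms. \emph{Foundations of Computational Mathematics}, 8, 2008.

\bibitem{YSZ} Z.~Yu, Z.~Shi and D.-X.~Zhou. Theory of decentralized robust kernel-based learning. arXiv:2506.05215, 2025.

\bibitem{ZDW} Y.~Zhang, J.~Duchi and M.~Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research}, 16, 2015.

\end{thebibliography}

\newpage
\appendix

\section{Remarks}\label{app:remarks}

\paragraph{Recovering the general bound of \cite{RR}}
Theorem~2 of \cite{RR} concerns the steps $\eta_k=\eta k^{-\theta}$ with $0<\theta<3/4$. It has two free parameters, $\alpha\in[0,1/2]$ and $\gamma'$ between $\gamma$ and $1$. Put $\bar\tau=\eta t^{1-\theta}$ and $t^\star=\lceil(r+1)\log(t)/(1-\sigma_2)\rceil$. Take $n,t\ge2$, so that the logarithms in that theorem are positive. Its right-hand side is then at least a constant multiple of
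\[
\bar\tau^{-2r}+t_0^{-2r}\big(1\vee(\bar\tau/t_0)^2\big)+\frac{(\eta t^\star)^{\gamma'+2\alpha}}m+\frac{\bar\tau^{2+\gamma}}{m^2}.
\]
We have $\bar\tau\le\tau\le4\bar\tau$, $t^\star\ge(1-\sigma_2)^{-1}$ and $\tau^\gamma/(nm)=t_0^{-2r}(\tau/t_0)^\gamma$. With $\beta=\gamma'+2\alpha$, these four terms therefore dominate the squares of the four terms in Theorem~\ref{thm:general}, up to constants. So that result follows too, without its hypothesis $t\ge2t^\star$.

\paragraph{Misspecification}
As in \cite{RR}, the regression function need not equal $f_H$. The gradient noise below is centred, but we never assume that it is centred conditionally on the inputs.

\section{Proof scheme}\label{app:scheme}

Here and in Appendix~\ref{app:proofs} we work under the hypotheses of Theorem~\ref{thm:general}.

\subsection{Error decomposition}

The polar decomposition $\mathcal S=U\T^{1/2}$ shows that $\mathcal L$ and $\T$ have the same non-zero eigenvalues, and that $\mathcal L^r=U\T^rU^*=\mathcal S\T^{r-1/2}U^*$. Hence $f_H=\mathcal S\omega_\star$, where $\omega_\star=\T^{r-1/2}g$ and $\|g\|\le R$. The vector $\omega_\star$ minimises the quadratic function $\Ex$, so
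\[
\E[yx]=\T\omega_\star,\qquad \Ex(\omega)-\inf_H\Ex=\|\T^{1/2}(\omega-\omega_\star)\|^2 .
\]
Define the population iterates by $\mu_1=0$ and $\mu_{k+1}=\mu_k+\eta_k\T(\omega_\star-\mu_k)$. Then $\omega_\star-\mu_k=\prod_{j<k}(I-\eta_j\T)\,\omega_\star$, and the product lies between $0$ and $I$. It follows that
\[
\|\mu_k\|\le\|\omega_\star\|\le R\kappa^{2r-1},\qquad
\|\T^{1/2}(\omega_\star-\mu_{t+1})\|\le R\sup_{\lambda\ge0}\lambda^re^{-\tau\lambda}\le R(r/\tau)^r .
\]
With $\Delta_{k,v}=\omega_{k,v}-\mu_k$, the triangle inequality gives
\begin{equation}\label{eq:decomp}
\Big(\E[\Ex(\omega_{t+1,v})]-\inf_H\Ex\Big)^{1/2}\le R(r/\tau)^r+\|\T^{1/2}\Delta_{t+1,v}\|_{L^2}.
\end{equation}

\subsection{Two forms of the error recursion}

The centred gradient noise at $\mu_k$, and its average at agent $w$, are
\[
\zeta_k(x,y)=(y-\langle\mu_k,x\rangle)x-\T(\omega_\star-\mu_k),\qquad
N_{k,w}=\frac1m\sum_{i=1}^m\zeta_k(z_{i,w}).
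\]
Subtracting the population recursion from \eqref{eq:alg} gives $\Delta_{1,v}=0$ and
\begin{equation}\label{eq:rec}
\Delta_{k+1,v}=\sum_wP_{vw}\big[(I-\eta_k\T_w)\Delta_{k,w}+\eta_kN_{k,w}\big].
\end{equation}

\paragraph{Contraction}
Multiply \eqref{eq:rec} by any bounded real random variable $W$, which may depend on the data, and take $L^2$ norms. We have $\|I-\eta_k\T_w\|\le1$, and each row of $P$ is a probability vector. So $\max_v\|W\Delta_{k,v}\|_{L^2}$ grows by at most $\eta_k\max_u\|WN_{k,u}\|_{L^2}$ at step $k$. Therefore
\begin{equation}\label{eq:contract}
\|W\Delta_{k,w}\|_{L^2}\le\tau\max_{l\le t,\ u\in V}\|WN_{l,u}\|_{L^2},\qquad k\le t+1,\ w\in V.
\end{equation}

\paragraph{Expansion}
Alternatively, write $I-\eta_k\T_w=(I-\eta_k\T)+\eta_k(\T-\T_w)$ in \eqref{eq:rec}. The operator $I-\eta_k\T$ does not depend on the agent, so it commutes with the averaging. Put $\Pi_k=\prod_{j=k+1}^t(I-\eta_j\T)$, with $\Pi_t=I$. Unrolling the recursion gives
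\begin{equation}\label{eq:expand}
\Delta_{t+1,v}=\sum_{k=1}^t\eta_k\sum_w(P^{t-k+1})_{vw}\,\Pi_k\big[N_{k,w}+(\T-\T_w)\Delta_{k,w}\big].
\end{equation}

It remains to bound the two terms in the bracket and to sum over $k$. These are Lemmas~\ref{lem:noise} and~\ref{lem:sum}.

\section{Proofs}\label{app:proofs}

\subsection{Noise terms}

\begin{lemma}\label{lem:noise}
Let $K$ be a deterministic bounded operator on $H$. For all $k\le t$, $j\ge1$ and $v,w\in V$,
\begin{align}
\Big\|\sum_{u}(P^j)_{vu}KN_{k,u}\Big\|_{L^2}&\le\frac B{\sqrt m}\Big(\frac1{\sqrt n}+\sigma_2^j\Big)\|Kx\|_{L^2},\label{eq:add}\\
\|K(\T-\T_w)\Delta_{k,w}\|_{L^2}&\le\frac{4\kappa^2B\tau}m\,\|Kx\|_{L^2}.\label{eq:mult}
\end{align}
\end{lemma}

\begin{proof}
Since $|\langle\mu_k,x\rangle|\le R\kappa^{2r}$, we have $\E[(y-\langle\mu_k,x\rangle)^2\,|\,x]\le B^2$. As $\zeta_k$ is $(y-\langle\mu_k,x\rangle)x$ minus its mean,
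\begin{equation}\label{eq:zeta}
\|K\zeta_k\|_{L^2}\le B\|Kx\|_{L^2},\qquad \E[\|\zeta_k\|^2\,|\,x]\le4\kappa^2B^2 .
\end{equation}
The $nm$ vectors $K\zeta_k(z_{i,u})$ are independent and centred. The square of the left side of \eqref{eq:add} thus equals $m^{-1}\|K\zeta_k\|_{L^2}^2\sum_u(P^j)_{vu}^2$, and \eqref{eq:add} follows from \eqref{eq:mix}.

For \eqref{eq:mult}, let $W=\|K(\T-\T_w)\|_{HS}$, so that the left side is at most $\|W\Delta_{k,w}\|_{L^2}$. Fix $l\le t$ and $u\in V$, and put $A_i=K(\T-x_{i,w}\otimes x_{i,w})$ and $\xi_i=\zeta_l(z_{i,u})$. Both are centred, and
\[
\E\|A_i\|_{HS}^2\le\E\big[\|Kx\|^2\|x\|^2\big]\le\kappa^2\|Kx\|_{L^2}^2 .
\]
Expanding the two squared norms gives
\[
\|WN_{l,u}\|_{L^2}^2=\frac1{m^4}\sum_{i_1,i_2,i_3,i_4=1}^m\E\big[\langle A_{i_1},A_{i_2}\rangle_{HS}\,\langle\xi_{i_3},\xi_{i_4}\rangle\big].
\]
If one index differs from the other three, its factor is centred and independent of the others, so the term vanishes. This holds whether or not $u=w$. In every remaining term the indices can be matched into two equal pairs, which leaves at most $3m^2$ terms. Condition on all the inputs and apply Cauchy--Schwarz with \eqref{eq:zeta}. Each of these terms is then at most
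\[
4\kappa^2B^2\,\E\big[\|A_{i_1}\|_{HS}\|A_{i_2}\|_{HS}\big]\le4\kappa^4B^2\|Kx\|_{L^2}^2 .
\]
Hence $\|WN_{l,u}\|_{L^2}\le\sqrt{12}\,\kappa^2B\|Kx\|_{L^2}/m$, and \eqref{eq:contract} gives \eqref{eq:mult}.
\end{proof}

\subsection{Summation over time}

\begin{lemma}\label{lem:sum}
Let $b_k=\eta_k\|\T^{1/2}\Pi_kx\|_{L^2}$. For every $\beta\in[\gamma,2]$,
\[
\sum_{k=1}^tb_k\le\frac{2c}\gamma\,\tau^{\gamma/2},\qquad
\sum_{k=1}^t\sigma_2^{t-k+1}b_k\le\frac{2c}\gamma\Big(\frac{\eta\sigma_2}{1-\sigma_2}\Big)^{\beta/2}.
\]
\end{lemma}

\begin{proof}
Let $s_k=\eta_k+\dots+\eta_t$ and $s_{t+1}=0$. For $0\le\lambda\le\kappa^2$ we have $\eta_k\lambda\le1$, so
\begin{equation}\label{eq:filter}
0\le\prod_{j=k+1}^t(1-\eta_j\lambda)\le e^{-s_{k+1}\lambda}\le\frac1{1+s_{k+1}\lambda}\le\frac2{1+s_k\lambda}.
\end{equation}
Let $\lambda_i$ be the eigenvalues of $\T$. Assumption~\ref{as:capacity}, applied at $1/s_k$, gives
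\[
\|\T^{1/2}\Pi_kx\|_{L^2}^2=\Tr(\T^2\Pi_k^2)\le\frac4{s_k^2}\sum_i\Big(\frac{\lambda_i}{\lambda_i+1/s_k}\Big)^2\le4c_\gamma s_k^{\gamma-2}.
\]
The trace is also at most $\kappa^4$. Using the first bound when $s_k\ge1$ and the second when $s_k<1$, we get $b_k\le c\,\eta_ks_k^{\beta/2-1}$. Since $\eta_k=s_k-s_{k+1}$ and $s^{\beta/2-1}$ is non-increasing,
\begin{equation}\label{eq:tail}
\sum_{k=l}^tb_k\le c\int_0^{s_l}s^{\beta/2-1}\,ds\le\frac{2c}\gamma\,s_l^{\beta/2},\qquad 1\le l\le t.
\end{equation}
The first claim is the case $l=1$, $\beta=\gamma$. For the second, let $J\in\{0,1,\dots\}$ be geometric with $\P(J\ge j)=\sigma_2^j$ for $j\ge1$, so that $\E J=\sigma_2/(1-\sigma_2)$. By \eqref{eq:tail} and Jensen's inequality,
\[
\sum_{k=1}^t\sigma_2^{t-k+1}b_k=\E\sum_{k=1}^t\mathbf 1_{\{k>t-J\}}\,b_k\le\frac{2c}\gamma\,\E\big[(\eta J)^{\beta/2}\big]\le\frac{2c}\gamma(\eta\,\E J)^{\beta/2}.\qedhere
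\]
\end{proof}

\subsection{Final bound}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply $\T^{1/2}$ to \eqref{eq:expand}. Use the triangle inequality and Lemma~\ref{lem:noise} with $K=\T^{1/2}\Pi_k$. The rows of $P^{t-k+1}$ are probability vectors, so
\[
\|\T^{1/2}\Delta_{t+1,v}\|_{L^2}\le B\sum_{k=1}^tb_k\Big(\frac1{\sqrt{nm}}+\frac{\sigma_2^{t-k+1}}{\sqrt m}+\frac{4\kappa^2\tau}m\Big).
\]
Lemma~\ref{lem:sum} and \eqref{eq:decomp} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\beta=\gamma$ in the first case of \eqref{eq:tuning} and $\beta=2$ in the second. In both cases
\[
t\ge\frac{t_0}{1-\sigma_2}\Big(\frac{t_0^{2r}}m\Big)^{1/\beta}\qquad\text{and}\qquad t\ge t_0 .
\]
In the second case, $t\ge t_0$ holds because $m<n^{2r/\gamma}$ is equivalent to $m<t_0^{2r}$. Thus $\eta\le\kappa^{-2}$, and Theorem~\ref{thm:general} applies with $\tau=t_0/\kappa^2\le t_0$. Since $nm=t_0^{2r+\gamma}$ and $\eta\le t_0/t$,
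\begin{equation}\label{eq:three}
R\Big(\frac r\tau\Big)^r=R(r\kappa^2)^rt_0^{-r},\qquad
\frac{\tau^{\gamma/2}}{\sqrt{nm}}\le t_0^{-r},\qquad
\frac1{\sqrt m}\Big(\frac{\eta\sigma_2}{1-\sigma_2}\Big)^{\beta/2}\le t_0^{-r}.
\end{equation}
The hypothesis on $m$ reads $(m/n)^{2r+\gamma}\ge(nm)^2$, that is, $m\ge nt_0^2$. Hence
\[
\frac{\tau^{1+\gamma/2}}m=\tau\sqrt{\frac nm}\cdot\frac{\tau^{\gamma/2}}{\sqrt{nm}}\le t_0^{-r}.
\]
As $t_0^{-2r}=(nm)^{-2r/(2r+\gamma)}$, the theorem holds with $C=\big(R(r\kappa^2)^r+q(2+4\kappa^2)\big)^2$.
\end{proof}

\section{Extension: the whole attainable range}\label{app:ext}

Nothing above depends on this section. With one standard concentration inequality, the last term of \eqref{eq:expand} can be absorbed into the left-hand side. This removes the restriction $2r+\gamma>2$.

\begin{theorem}\label{thm:ext}
Suppose that Assumptions \ref{as:moment}--\ref{as:capacity} hold with $r\ge1/2$, and choose $t$ and $\eta$ as in \eqref{eq:tuning}. If $m\ge350\,t_0\log^3(enm)$, then the conclusion of Theorem~\ref{thm:main} holds.
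\end{theorem}

Up to logarithms, the requirement is $m\ge n^{1/(2r+\gamma-1)}$. This is the threshold obtained in \cite{LC}, for $r\le1$, with a central server. The capacity-dependent optimal rates in \cite{RRR,YSZ} assume $r+\gamma>1$. Those results hold with high probability and concern variants of \eqref{eq:alg}, so Theorem~\ref{thm:ext} does not contain them.

We measure the covariance error relative to a regularised covariance, as is usual for kernel methods \cite{CDV,RCR}. We use the following two-sided form of the matrix Bernstein inequality \cite[Theorem~7.7.1]{Tropp}. Let $X_i$ be independent, centred, symmetric random matrices with $\|X_i\|\le L$ and $\sum_i\E X_i^2\preceq\Sigma$, where $\Sigma\neq0$. For $a\ge\|\Sigma\|^{1/2}+L/3$,
\begin{equation}\label{eq:bern}
\P\Big(\Big\|\sum_iX_i\Big\|\ge a\Big)\le8\,\frac{\Tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{a^2/2}{\|\Sigma\|+La/3}\Big).
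\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The bounds $\eta\le\kappa^{-2}$ and \eqref{eq:three} used only \eqref{eq:tuning}, so they still hold. Also $1\le t_0=\kappa^2\tau\le nm$. Set
\[
Q=(\T+\tau^{-1}I)^{1/2},\quad Z_w=\|Q^{-1}(\T-\T_w)Q^{-1}\|,\quad
\delta=\frac1{4\log(et_0)},\quad p=\P(Z_w>\delta).
\]
Then $\|Q\|^2\le2\kappa^2$ and $\|Q^{-1}x\|^2\le t_0$.

\emph{Bound on $p$.} The operator $X_i=Q^{-1}(\T-x_{i,w}\otimes x_{i,w})Q^{-1}$ is a difference of two positive operators of norm at most $t_0$. Thus $\|X_i\|\le t_0$ and $Z_w\le t_0$. Moreover $\E X_i^2\preceq t_0\T Q^{-2}$. Compress the $X_i$ to the span of the first $d$ vectors of an orthonormal eigenbasis of $\T$. For the compressed matrices we may take $L=t_0$ and
\[
\Sigma=mt_0\operatorname{diag}\Big(1,\frac{\lambda_2}{\lambda_2+1/\tau},\dots,\frac{\lambda_d}{\lambda_d+1/\tau}\Big),
\]
for which $\|\Sigma\|=mt_0$ and $\Tr\Sigma/\|\Sigma\|\le1+\tau\Tr\T\le2t_0$. The value $a=m\delta$ is admissible in \eqref{eq:bern} because $m\delta^2\ge4t_0$. As $d$ increases, the norm of the compressed sum increases to $mZ_w$. Hence, by the hypothesis on $m$,
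\begin{equation}\label{eq:p}
p\le16t_0\exp\Big(-\frac{3m\delta^2}{8t_0}\Big)\le16t_0(nm)^{-8}.
\end{equation}

\emph{Absorption.} Let $D=\max_{k\le t+1,\,v\in V}\|Q\Delta_{k,v}\|_{L^2}$, which is finite by \eqref{eq:contract}. Apply $Q$ to \eqref{eq:expand} at an arbitrary horizon $t'\le t$, with $\Pi_k$ and $s_k$ defined for that horizon. Since $s_k\le\tau$, we have $Q^2\preceq\T+s_k^{-1}I$. So \eqref{eq:filter} gives
\[
\|Q\Pi_kx\|_{L^2}^2=\Tr(\T Q^2\Pi_k^2)\le(4c_\gamma s_k^{\gamma-2})\wedge(2\kappa^4),\qquad
\|Q\Pi_kQ\|\le2(\kappa^2\wedge s_k^{-1}).
\]
By the first estimate, the proof of Lemma~\ref{lem:sum} applies with $Q$ in place of $\T^{1/2}$ and $2c$ in place of $c$. By \eqref{eq:add} and \eqref{eq:three}, the terms $N_{k,w}$ then contribute at most $4qt_0^{-r}$ in $L^2$. By the second estimate,
\[
\sum_{k=1}^{t'}\eta\|Q\Pi_kQ\|\le2\int_0^\tau(\kappa^2\wedge s^{-1})\,ds=2\log(et_0)=\frac1{2\delta}.
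\]
We also have $\|Q\Pi_k(\T-\T_w)\Delta_{k,w}\|\le\|Q\Pi_kQ\|\,Z_w\|Q\Delta_{k,w}\|$. Maximising over $t'$ and $v$ yields
\[
D\le4qt_0^{-r}+\frac1{2\delta}\max_{k\le t,\ w\in V}\|Z_wQ\Delta_{k,w}\|_{L^2}.
\]
The indicator $W=\mathbf 1_{\{Z_w>\delta\}}$ depends only on the inputs, so \eqref{eq:contract} and \eqref{eq:zeta} give $\|W\Delta_{k,w}\|_{L^2}\le2\kappa B\tau\sqrt p$. Since $Z_w\le\delta+t_0W$,
\[
\|Z_wQ\Delta_{k,w}\|_{L^2}\le\delta D+t_0\cdot\sqrt2\kappa\cdot2\kappa B\tau\sqrt p\le\delta D+3Bt_0^2\sqrt p .
\]
Using $1/(2\delta)\le2t_0$, we obtain $D\le4qt_0^{-r}+D/2+6Bt_0^3\sqrt p$. By \eqref{eq:p}, $t_0^6\,p\le16/(nm)\le16t_0^{-2r}$. Therefore
\[
\|\T^{1/2}\Delta_{t+1,v}\|_{L^2}\le D\le(8q+48B)\,t_0^{-r},
\]
and the theorem follows from \eqref{eq:decomp} and \eqref{eq:three}.
\end{proof}

\end{document}
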